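# Minimality and Identifiability of Differential Algebraic Equation Power System Models from Generator States

Claude

*Autonomous unpublished manuscript*

**Abstract**—The load- and renewable-following controller of Nugroho and Taha feeds back only the generators' internal states. This paper asks how much of the algebraic part of the model these states determine when the loads, the lines, and the number of buses are all unknown. We assume known machines, noise-free data, constant-power injections, and operation on the normal power flow branch. Zero-injection buses are eliminated, and shunts at unmeasured buses, which cannot be identified, are normalized away. For every connected resistive-inductive network, even with a single generator, we prove that no network with fewer buses reproduces the generator dynamics over an open set of injections. Only finitely many networks with the same number of buses do. The network is unique, up to relabeling, if its lines share one R/X ratio. It is also unique for almost all impedances in the meshed core if each lateral has its own common ratio. In that case almost every injection vector is determined up to the symmetries of the network and an explicit finite family of reflections, which no generator-side controller can detect. Short pieces of generic closed-loop transients, from finitely many generic load periods, carry all of this information.

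**Keywords**—Load following control, differential-algebraic equations, constant-power loads, Kron reduction, identifiability.

## I. Introduction

Loads and renewables are the least predictable part of a power network, and most of them are not measured in real time. The load- and renewable-following control (LRFC) of [1] is designed for this situation. It acts on a nonlinear differential algebraic equation (NDAE) model but feeds back only the generators' dynamic states. One motivation given in [1] for the NDAE is that it keeps network structure that linearized models lose.

This raises a question. Is that structure present in the generator dynamics, or only in the way the equations are written? Could a different network, perhaps a much smaller one with different loads, produce exactly the same feedback signal?

For constant-impedance loads the answer is yes, since Kron reduction removes every load bus [2]. Linearized models are just as uninformative, because the network enters them through a matrix whose size depends only on the number of generators. For constant-power loads, [3] derives an ordinary differential equation model, but does not ask whether a smaller network can replace the given one.

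The closest identifiability results we know treat either the network or the loads. The inverse power flow problem [4] recovers admittances under the assumption that unmeasured buses have zero injection. Grid probing [5] recovers unmeasured constant-power loads locally when the admittances are known. Its sufficient condition requires every unmeasured bus to be adjacent to a measured one. When only the head of a feeder is measured, recent work supplies the missing information through priors [6].

Here the network and the loads are both unknown, and the loads may be arbitrarily far from the generators. The contributions are as follows.

- **Minimality.** For any topology and any R/X ratios, no constant-power bus can be removed exactly over an open set of injections. The network, and almost every injection vector, are determined up to finitely many alternatives (Theorem 1).
- **Uniqueness.** If the buses that share an open-circuit voltage have a common R/X ratio behind a series impedance, the network is unique. If these buses form feeders, we list all remaining ambiguities for almost every injection vector (Theorem 2).
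- **Data.** For generic gains with the decentralized pattern found in [1], generic closed-loop transients suffice, with no probing signal (Propositions 2 and 3).

Several ideas are borrowed. That nonlinearity can help in inverse problems is known from [7], and reading hidden units from complex singularities from [8]. Our power series is that of holomorphic embedding [9]. We also use Prony's moment system, a classical residue argument for logarithms [10], and a dimension count in the spirit of [11]. The reflections resemble Whitney's twists [12].

Section II describes the model and Section III states the results. Section IV gives examples and Section V concludes. Proofs are in the appendices.

**Notation.** We write $j=\sqrt{-1}$, and a bar denotes conjugation. The symbols $\odot$ and $\oslash$ denote entrywise product and division, $\mathbf 1$ is the all-ones vector, and $e_i$ is a unit vector. "Almost every" refers to Lebesgue measure. On network quantities, a prime marks a second model.

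## II. Power Network Dynamics as Seen from the Generators

After Kron reduction of the zero-injection buses, the network has $N$ buses. They consist of a set $\mathcal G$ of $G\ge1$ generator buses and a set $\mathcal H$ of *hidden* buses. As in [1], generator $i$ obeys

$$
\begin{aligned}
\dot\delta_i&=\omega_i-\omega_0,\\
M_i\dot\omega_i&=T_{\mathrm Mi}-P_{\mathrm Gi}-D_i(\omega_i-\omega_0),\\
T'_{\mathrm d0i}\dot E'_i&=-\tfrac{x_{\mathrm di}}{x'_{\mathrm di}}E'_i+\tfrac{x_{\mathrm di}-x'_{\mathrm di}}{x'_{\mathrm di}}v_{\mathrm qi}+E_{\mathrm{fd}i},\\
T_{\mathrm{CH}i}\dot T_{\mathrm Mi}&=-T_{\mathrm Mi}-\tfrac1{R_{\mathrm Di}}(\omega_i-\omega_0)+T_{\mathrm ri},
\end{aligned}\tag{1}
$$

where $V_i=(v_{\mathrm qi}-jv_{\mathrm di})e^{j\delta_i}$ is its terminal voltage. The algebraic equations are

$$
S_{\mathrm Gi}=P_{\mathrm Gi}+jQ_{\mathrm Gi}=(v_{\mathrm qi}-jv_{\mathrm di})\Big(\frac{v_{\mathrm di}}{x_{\mathrm qi}}+j\frac{E'_i-v_{\mathrm qi}}{x'_{\mathrm di}}\Big),\quad i\in\mathcal G,\tag{2}
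$$

$$
S_{\mathrm Gi}+s_i=V_i\overline{(YV)_i},\quad i\in\mathcal G\cup\mathcal H.\tag{3}
$$

Here $S_{\mathrm Gi}=0$ on $\mathcal H$, and $s\in\mathbb C^N$ collects the net injections of loads and renewables. With $\boldsymbol x_d=(\delta,\omega,E',T_{\mathrm M})$ and $\boldsymbol u=(E_{\mathrm{fd}},T_{\mathrm r})$, the LRFC law in scheduling period $k$ is

$$\boldsymbol u=\boldsymbol u^k_{\mathrm{ref}}+K_d(\boldsymbol x_d-\boldsymbol x_d^k).$$

We call $(Y,s)$ a *model*. All models under comparison have the same generators and satisfy the following assumption.

**Assumption 1.** The matrix $Y$ is symmetric, its hidden rows sum to zero, and all principal minors of $Y_{\mathcal{HH}}$ are nonzero.

Every connected, shunt-free, resistive-inductive network qualifies. Before Kron reduction, $\operatorname{Re}(e^{j\pi/4}Y)$ is a Laplacian with positive weights, so all proper principal minors of $Y$ are nonzero. The minors after reduction are ratios of these.

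Let $Z$ be $Y_{\mathcal{HH}}^{-1}$ padded with zero rows and columns for $\mathcal G$. Let $Y_{\mathrm{red}}$ be the Kron reduction of $Y$ to $\mathcal G$. Define $H$ by $H_{\mathcal G}=I$ and $H_{\mathcal H}=-Y_{\mathcal{HH}}^{-1}Y_{\mathcal{HG}}$, and denote its rows by $h_i^\top$. Then $w_i=h_i^\top V_{\mathcal G}$ is the open-circuit voltage of bus $i$, and $\mathbf 1^\top h_i=1$. The triple $(Y_{\mathrm{red}},H,Z)$ determines $Y$, and (3) becomes

$$
V=HV_{\mathcal G}+Z(\bar s\oslash\bar V),\qquad
S_{\mathrm G}\oslash V_{\mathcal G}=\overline{Y_{\mathrm{red}}V_{\mathcal G}}-\sum_i\bar h_i\frac{s_i}{V_i}.\tag{4}
$$

A solution is *regular* if its voltages are nonzero and the Jacobian of the hidden-bus equations with respect to $V_{\mathcal H}$ is nonsingular. It is *operable* if it is reached from $V=HV_{\mathcal G}$ through regular solutions as the injections are ramped linearly from $0$ to $s$ at fixed $V_{\mathcal G}$. This is the normal power flow branch. Near an operable solution, (4) defines the *terminal response* $V_{\mathcal G}\mapsto S_{\mathrm G}$. The network affects (1) only through this map.

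**Definition 1.** Two models are *indistinguishable* if they have operable solutions with the same $V_{\mathcal G}$ near which their terminal responses agree. A network $Y'$, of any size, is an *equivalent* of $Y$ if, for every $s$ in some nonempty open set, some model $(Y',s')$ is indistinguishable from $(Y,s)$.

The dependence of $s'$ on $s$ may be arbitrary.

**Remark 1.** Suppose that hidden buses have shunts and that $T=\operatorname{Diag}(H\mathbf 1)$ is nonsingular. The substitution

$$Y\to TYT,\qquad V\to T^{-1}V,\qquad s_i\to s_i\bar T_{ii}/T_{ii}$$

preserves the terminal response and makes the hidden rows sum to zero. Unknown hidden shunts are therefore unidentifiable, and our results apply to the normalized model.

## III. Minimality and Identifiability of the NDAE

### A. Arbitrary Networks

**Theorem 1.** *Let $Y$ have $N$ buses.*

*(a) Every equivalent of $Y$ has at least $N$ buses.*

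*(b) Only finitely many equivalents have exactly $N$ buses.*

*(c) For each such equivalent $Y'$ and almost every $s$, only finitely many $s'$ make $(Y',s')$ indistinguishable from $(Y,s)$.*

The proof is in Appendix B. Part (a) rules out any exact Kron reduction of constant-power buses within this model class. Part (c) with $Y'=Y$ gives local identifiability of the loads from the terminal response, without the adjacency condition of [5].

### B. Uniqueness and the Exact Ambiguity

The alternatives in Theorem 1(c) do occur. Let $B$ be a set of hidden buses whose only outside neighbor is a bus $c$. Suppose that the rows of $Y$ indexed by $B$ have entries in $\gamma\mathbb R$, where $|\gamma|=1$. This means that the lines touching $B$ share an R/X ratio. The *reflection* of $B$ about $c$ is

$$
s_i'=\bar\gamma^2\bar s_i\quad(i\in B),\qquad s_c'=s_c+\sum_{i\in B}(s_i-s_i'),\tag{5}
$$

with all other injections unchanged.

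To see that it is invisible, set $V_i'=\bar V_iV_c/\bar V_c$ on $B$ and keep the other voltages. Then $(YV')_i=\gamma^2(V_c/\bar V_c)\overline{(YV)_i}$ on $B$, which gives the first formula in (5). Every $|V_i-V_k|$ across a line is unchanged, and hence so is the total loss, which gives the second. The map also carries ramps of regular solutions to ramps of regular solutions.

A reflection therefore preserves the terminal response, all voltage magnitudes, and all line current magnitudes. No controller based on generator-side signals can detect it.

A *group* is a maximal set $C$ of buses with the same row $h_i$. We use two properties of groups.

- The group is *homogeneous* if $\gamma(Z_{CC}+\zeta\mathbf 1\mathbf 1^\top)$ is real for some $\zeta\in\mathbb C$ and $|\gamma|=1$. It then has a common R/X ratio behind a series impedance.
- The group is a *feeder* if, for each $k\notin C$, the entry $Z_{ik}$ is the same for all $i\in C$.

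A group consisting of one bus has both properties.

**Theorem 2.** *Suppose that every group of $Y$ is homogeneous, and let $Y'$ be an equivalent with $N$ buses.*

*(a) After a relabeling of the hidden buses, $Y'=Y$.*

*(b) Suppose also that every group is a feeder. Then, for almost every $s$, the model $(Y',s')$ is indistinguishable from $(Y,s)$ if and only if it arises from $(Y,s)$ by reflections and a relabeling of the hidden buses.*

If the groups are single buses, one injection vector is enough, and it need not be generic.

**Corollary 1.** *Suppose that the rows $h_i$ are distinct and that $s_i\neq0$ on $\mathcal H$. Then every indistinguishable model with at most $N$ buses equals $(Y,s)$ up to relabeling.*

Both results are proved in Appendix C. To relate their hypotheses to the physical network before Kron reduction, say that a bus is in the *core* if no other single bus separates it from all generator buses. The buses separated from the generators by a core bus $c$ form the *lateral* at $c$. A lateral may contain loops.

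**Proposition 1.** *Consider a connected, shunt-free, resistive-inductive network.*

*(a) If all lines share an R/X ratio, every group is homogeneous. If also $G=1$, there is one group and it is a feeder.*

*(b) For any topology and almost all impedances of the core lines, every group is a feeder, formed by the retained buses among a core bus and its lateral. The group is homogeneous if the lines touching that lateral share an R/X ratio.*

### C. Identification from LRFC Transients

It remains to connect Definition 1 with recorded data. Put

$$\beta_i=\frac{E_i'-v_{\mathrm qi}}{x'_{\mathrm di}}+\frac{v_{\mathrm qi}}{x_{\mathrm qi}}.$$

Then $x_{\mathrm qi}\beta_i$ is the voltage behind the quadrature reactance, which is nonzero in normal operation. Call $K_d$ *decentralized* if $E_{\mathrm{fd}i}$ uses only $E_i'$ and $T_{\mathrm ri}$ uses only $(\delta_i,\omega_i,T_{\mathrm Mi})$. This is the pattern observed in [1].

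**Proposition 2.** *Consider an operable closed-loop equilibrium at which the NDAE has index one. Assume $\beta_i\ne0$ and $x_{\mathrm di}\ne x'_{\mathrm di}$ for all $i\in\mathcal G$.*

*(a) Suppose that the closed-loop Jacobian is Hurwitz and that its eigenvalues are linearly independent over $\mathbb Q$. Then the following holds for almost every nearby initial state. Any model that reproduces $\boldsymbol x_d(t)$ on some time interval, under the same input and along a continuous path of operable solutions, is indistinguishable from the true model.*

*(b) At a fixed such operating point, the decentralized gains with a Hurwitz Jacobian form a nonempty open set. Almost all of them satisfy the eigenvalue condition in (a).*

**Proposition 3.** *Fix $Y$ and $r>N(N+1)$. For almost every sequence $s^1,\dots,s^r$, the following holds. If $Y'$ has at most $N$ buses and each $(Y,s^k)$ is indistinguishable from some model on $Y'$, then $Y'$ is an equivalent of $Y$.*

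The three propositions are proved in Appendix D. Thus the theorems apply to one short generic transient from each of $r$ generic scheduling periods. Injections at generator buses enter the terminal response additively, so only the hidden injections have to be generic.

## IV. Analytical Case Studies

**A load and a renewable on a spur.** Let bus 2 hang on bus 1 by a lossless line, with the rest of the network arbitrary. Then (5) reads $s_2'=-\bar s_2$. The injections

$$(s_1,s_2)=(0.3,\,-0.3-0.1j),\qquad (s_1',s_2')=(-0.3,\,0.3-0.1j)$$

give identical generator trajectories under every gain $K_d$. The producer and the consumer of active power have changed places.

**One generator with a common R/X ratio.** Theorem 2 determines the entire reduced network, for any line lengths. If the network is radial with $n$ lines, the reflections generate $2^n$ maps. If it is a ring through the generator bus, they generate two. For almost every injection vector, all hidden voltage magnitudes are determined, up to the symmetries of the network.

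**Two generators at the ends of a lossy line.** Let the loads lie along the line. Each hidden bus has $h_i=(1-\kappa_i,\kappa_i)^\top$, where $\kappa_i$ is its impedance from the first generator divided by the total impedance. These rows are distinct for all resistive-inductive segments. By Corollary 1 and Proposition 2, one generic transient identifies the smallest model that explains it. This gives the number of loads, every load, and every segment impedance.

## V. Summary and Future Directions

With constant-power injections, the algebraic part of the NDAE is minimal, and the generator dynamics determine it up to finitely many alternatives. For homogeneous feeders, the alternatives are exactly the relabelings and reflections.

Two limitations remain. When a group contains mixed R/X ratios, we prove finiteness but not uniqueness. The results also concern exact data. We give no noise bounds, and we expect reconstruction to be badly conditioned for large networks. Both questions are left for future work.

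## Appendix A: Reduction to One-Ports

We use four standard facts about semialgebraic sets [13].

- **(S1)** Sets defined from semialgebraic sets by quantifiers are semialgebraic over the same coefficient field.
- **(S2)** A semialgebraic set without interior lies in the zero set of a nonzero polynomial over that field.
- **(S3)** A semialgebraic relation whose projection has interior contains the graph of an analytic map on a ball.
- **(S4)** An infinite semialgebraic set contains a nonconstant analytic semialgebraic arc.

For small $s$, solve (4) near $V=HV_{\mathcal G}$ and expand $\sum_i\bar h_is_i/V_i=\sum_{d\ge1}F_d$. Each $F_d$ is homogeneous of degree $d$ in $(s,\bar s)$ and rational in $(V_{\mathcal G},\bar V_{\mathcal G})$. Put $f_d=\mathbf 1^\top F_d$. Then $\sum_df_d=\sum_is_i/V_i$, and

$$
f_1=\sum_i\frac{s_i}{w_i},\qquad f_2=-\sum_{i,k}\frac{s_iZ_{ik}\bar s_k}{w_i^2\bar w_k}.\tag{6}
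$$

Distinct rows $h_i$ are not proportional, because their entries sum to one. Hence, as $C$ and $D$ range over the groups, the functions $1/w_C$ are linearly independent, and so are the functions $1/(w_C^2\bar w_D)$.

**Lemma 1.** *Two models are indistinguishable if and only if $Y_{\mathrm{red}}=Y'_{\mathrm{red}}$ and $F_d=F_d'$ as functions of $V_{\mathcal G}$ for all $d$.*

*Proof.* The equations are invariant under $(V,s,S_{\mathrm G})\mapsto(\lambda V,\lambda^2s,\lambda^2S_{\mathrm G})$. The ramp defining an operable solution therefore rescales to a path of regular solutions with injections $s$ and terminal voltages $\lambda V_{\mathcal G}$, $\lambda\ge1$. Both responses continue analytically along this ray and remain equal. For large $\lambda$ they are given by the convergent series, in which $F_d$ scales as $\lambda^{1-2d}$. Comparing powers of $\lambda$ proves necessity. The same series at large $\lambda$ proves sufficiency. ∎

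By Hilbert's basis theorem, indistinguishability is thus a real algebraic condition on $(s,s')$.

For a symmetric $z\in\mathbb C^{n\times n}$, define the *one-port series* $\varphi=\sum_{d\ge1}\varphi_d$ by

$$
V=\mathbf 1+z(\tilde s\oslash U),\qquad U=\mathbf 1+\bar z(s\oslash V),\qquad \varphi=\sum_i\frac{s_i}{V_i}.\tag{7}
$$

Each $\varphi_d$ is a polynomial, homogeneous of degree $d$ in the independent variables $(s,\tilde s)$. The physical case is $\tilde s=\bar s$ and $U=\bar V$, where we write $\varphi_d(z,s)$. A polynomial that vanishes on an open set of physical points vanishes identically.

**Lemma 2.** *Let two models be indistinguishable. Let $C$ be a group of the first, and let $C'$ be the possibly empty set of buses of the second with the same row of $H$. Then, for all $d\ge1$ and $\zeta\in\mathbb C$,*

$$
\varphi_d(Z_{CC}+\zeta\mathbf 1\mathbf 1^\top,s_C)=\varphi_d(Z'_{C'C'}+\zeta\mathbf 1\mathbf 1^\top,s'_{C'}).\tag{8}
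$$

*Proof.* Choose $V^0$ that is annihilated by the row of $C$ and by no different row of either model. Take $V_{\mathcal G}=V^0+\epsilon\mathbf 1$ and injections $\epsilon^2s$, with $\epsilon$ real. In the unknowns $V_i/\epsilon$ for $i\in C$ and $V_i$ for $i\notin C$, the first equation of (4) is analytic at $\epsilon=0$. There it reduces on $C$ to (7) with $z=Z_{CC}$. Hence

$$\epsilon^{2d-1}f_d(V^0+\epsilon\mathbf 1)\to\varphi_d(Z_{CC},s_C)\qquad(\epsilon\to0).$$

The same holds for the second model, which proves (8) for $\zeta=0$.

Next let $g(t)=\varphi(z+\zeta\mathbf 1\mathbf 1^\top,ts)$ for small real $t$. Dividing (7) by $1+\zeta\bar g$ gives

$$g=(1+\bar\zeta g)\,\varphi\big(z,\ ts/|1+\zeta\bar g|^2\big).$$

By the implicit function theorem, $g$ is determined by the function $t\mapsto\varphi(z,ts)$. This proves (8) for every $\zeta$. ∎

For all but finitely many $\zeta$, both shifted matrices in (8) have nonzero principal minors. Indeed, a minor on hidden buses is affine in $\zeta$ and nonzero at $\zeta=0$, by Assumption 1 and Jacobi's identity for the minors of an inverse. A group contains at most one generator bus, and a minor that includes it equals $\zeta$ times a minor on hidden buses.

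## Appendix B: Proof of Theorem 1

**Lemma 3.** *If $z$ is nonsingular, the Jacobian determinant of $(\varphi_2,\dots,\varphi_{2n+1})$ with respect to $(s,\tilde s)$ is a nonzero polynomial.*

*Proof.* Put $s=\epsilon y$ and $p=z\tilde s$. At $\epsilon=0$, (7) gives $U=\mathbf 1$ and $V=\mathbf 1+p$. Therefore

$$
\varphi_d=\epsilon\sum_iy_i(-p_i)^{d-1}+O(\epsilon^2).\tag{9}
$$

Let the $y_i$ be nonzero, and let the $p_i$ be distinct and nonzero. Then the Jacobian of the sums $\sum_iy_ip_i^k$, $1\le k\le2n$, with respect to $(y,p)$ is nonsingular. Otherwise a nonzero polynomial of degree at most $2n$ would vanish at $0$ and have a double root at every $p_i$. ∎

**Parts (a) and (c).** Let $Y'$ be an equivalent. By (S3), we can choose $s'$ analytically in $s$ on a ball. For each group $C$, apply (8) with nonsingular shifted matrices. By Lemma 3, the left sides have $2|C|$ linearly independent differentials at almost every point. The right sides factor through $2|C'|$ real variables. Thus $|C'|\ge|C|$, and summing over the groups proves (a).

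If $Y'$ has $N$ buses, then $|C'|=|C|$ for every group. In particular, $H'$ is a row permutation of $H$. Let $\pi,\pi':\mathbb C^{2|C|}\to\mathbb C^{2|C|}$ be the two polynomial maps of Lemma 3. The fibers of $\pi'$ are finite outside a proper algebraic set. Since $\pi$ is dominant, $\pi(s_C,\bar s_C)$ avoids that set for almost every $s_C$. This proves (c).

**Part (b).** The matrix $Y'_{\mathrm{red}}$ is fixed, and $H'$ has finitely many possible values. It remains to treat $Z'_{\mathcal{HH}}$. Let $n=|\mathcal H|$ and $z^*=Z_{\mathcal{HH}}$, and write $s$ for $s_{\mathcal H}$. At $V_{\mathcal G}=\mathbf 1$ we have $f_d=\varphi_d(z^*,s)$ for $d\ge2$.

Consider the nonsingular symmetric matrices $z$ for which the equations

$$\varphi_d(z,s')=\varphi_d(z^*,s),\qquad d\ge2,$$

are solvable for all $s$ in some nonempty open set. These matrices form a semialgebraic set. Suppose that it is infinite. By (S4) it contains a nonconstant arc $z(\tau)$. By Fubini's theorem, (S2), and (S3), there is an analytic map $\psi$ on an open set with

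$$\varphi_d(z(\tau),\psi(\tau,s))=\varphi_d(z^*,s),\qquad d\ge2.\tag{10}$$

Fix a value of $\tau$ in this set and indices $i,k$ such that $z_{ik}\ne0$ and $\dot z_{ik}\ne0$. We derive a contradiction in three steps.

*Step 1: the compensating vector field vanishes at $\epsilon=0$.* By Lemma 3 and the chain rule, $\psi(\tau,\cdot)$ is a local diffeomorphism at almost every point. Differentiating (10) in $\tau$ therefore gives, on an open set, a vector field $\xi$ with

$$(\partial_\tau+\xi)\varphi_d=0,\qquad d\ge2.\tag{11}$$

Solving the first $2n$ equations by Cramer's rule shows that $\xi$ is rational. Hence (11) holds for independent $(s,\tilde s)$.

Pass to the coordinates $(y,p)$ of Lemma 3, with $p=z(\tau)\tilde s$. From now on take $\partial_\tau$ at fixed $(y,p)$, and absorb the difference into $\xi$. The leading term of (9) does not depend on $\tau$, so $\partial_\tau\varphi_d=O(\epsilon^2)$. Where the $y_l$ are nonzero and the $p_l$ are distinct and nonzero, the Jacobian equals $\epsilon$ times a matrix that is nonsingular at $\epsilon=0$. At such points $\xi$ is regular and $\xi=O(\epsilon)$.

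*Step 2: passage to another solution of (7).* With $J=s\oslash V$, equations (7) read

$$
J\odot V=\epsilon y,\qquad V=\mathbf 1+z\big[(z^{-1}p)\oslash(\mathbf 1+\bar zJ)\big],\qquad\varphi=\mathbf 1^\top J.\tag{12}
$$

Summing (11) gives $(\partial_\tau+\xi)(\mathbf 1^\top J-\epsilon\mathbf 1^\top y)=0$ for the small solution $J$. After implicit differentiation and the substitution $y=J\odot V/\epsilon$, this is a rational identity in $(J,p,\epsilon)$. It holds on an open set, so it holds at every nondegenerate solution of (12) at which $\xi$ is regular. Letting $\epsilon\to0$ and using Step 1, we obtain

$$\partial_\tau(\mathbf 1^\top J)=0\tag{13}$$

at every nondegenerate solution with $\epsilon=0$ and distinct nonzero $p_l$.

*Step 3: short-circuiting bus $i$.* Take $\eta\ne0$ with all $1+\bar z_{li}\eta\ne0$. The vector $J=\eta e_i$ solves (12) at $\epsilon=0$ when

$$V_i=1+\sum_l\frac{z_{il}\tilde s_l}{1+\bar z_{li}\eta}=0.\tag{14}$$

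This is an affine hyperplane in $\tilde s$ that misses the origin. Each of $p_l$, $p_l-p_m$ $(l\ne m)$, $V_m-V_i$ $(m\ne i)$, and $\partial V_i/\partial\eta$ is a nonzero linear form in $\tilde s$. None of them vanishes at a generic point of the hyperplane.

At such a point the solution is nondegenerate, and it keeps the form $\eta e_i$ as $\tau$ varies. So (13) gives $\partial_\tau V_i=0$ at fixed $(\eta,p)$. This derivative is linear in $p$ and vanishes on a hyperplane that misses the origin. It therefore vanishes for all $p$ and all admissible $\eta$.

However, for $\tilde s=e_k$, differentiating (14) produces the term

$$-\frac{z_{ik}\,\dot{\bar z}_{ki}\,\eta}{(1+\bar z_{ki}\eta)^2},$$

while all other terms have at most simple poles in $\eta$. The double pole cannot cancel. This contradiction proves (b). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

Suppose that $\gamma z$ is real and nonsingular. Let $L$ be the real symmetric matrix on $\{0,1,\dots,n\}$ with zero row sums whose lower $n\times n$ block is $(\gamma z)^{-1}$. Then (7) is the power flow of the network $\gamma L$ with $V_0=1$. The graph of $L$ is connected, because the lower block is nonsingular.

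**Lemma 4.** *Let $z,z'\in\mathbb C^{n\times n}$ be symmetric with nonzero principal minors, and let $\gamma z$ be real. Suppose that an analytic map $\psi$ on a ball satisfies $\varphi_d(z,s)=\varphi_d(z',\psi(s))$ for all $d\ge1$. Then, after a relabeling, $z'=z$. Moreover, $\psi$ is a composition of reflections of the network $\gamma L$ about buses $c\neq0$, and it fixes every $s$ for which $\gamma s$ is real.*

*Proof.* Shrink the ball so that the differentials in Lemma 3 are independent. Then $\psi$ is a local diffeomorphism, and the primed differentials are independent on its image. Euler's identity shows that they annihilate $D\psi(s)s-\psi(s)$, so

$$\psi(s)=D\psi(s)\,s.\tag{15}$$

Also, $\gamma\varphi_2=-s^\top(\gamma z)\bar s$ is real. Hence $s'^\top\operatorname{Im}(\gamma z')\bar s'=0$ on an open set, and $\gamma z'$ is real. This defines $L'$.

*Step 1: a potential.* Write $V_i=e^{\rho_i+j\theta_i}$, with $\rho_0=\theta_0=0$. Put

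$$\chi=(\rho,\theta),\qquad a=(\operatorname{Re}\gamma s,\,-\operatorname{Im}\gamma s),\qquad\Phi(\chi)=\tfrac12\bar V^\top LV.$$

The power flow equations are $\nabla\Phi(\chi)=a$. The Hessian at $0$ is nonsingular, so $\chi(a)$ is a local diffeomorphism. The Legendre transform $\Psi(a)=a^\top\chi-\Phi(\chi)$ satisfies $\nabla\Psi=\chi$.

The injection at bus $0$ is $-\varphi$, and summing all injections gives $2\Phi=\gamma(\varphi_1-\varphi)$. Since $\Phi=a^\top\nabla\Psi-\Psi$, the homogeneous parts of $\Psi$ are $\Psi_0=\Psi_1=0$ and

$$\Psi_d=-\frac{\gamma\varphi_d}{2(d-1)},\qquad d\ge2.$$

Regarding $\psi$ as a function of $a$, we obtain $\Psi(ta)=\Psi'(t\psi(a))$ for small $t$. Differentiating in $a$ yields

$$\chi(ta)=D\psi(a)^\top\chi'(t\psi(a)).\tag{16}$$

*Step 2: $\psi$ is linear.* Fix $a$. The components of $\chi'(t\psi(a))=\sum_dt^{d-1}\nabla\Psi'_d(\psi(a))$ are linearly independent functions of $t$. So the coefficients in (16) are unique.

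Every component on either side is a $\mathbb Q(j)$-linear combination of logarithms of the functions $V_i,\bar V_i,V_i',\bar V_i'$. These are algebraic functions $u_l(t)$ with $u_l(0)=1$, and we view them on a common compact Riemann surface. We claim that

$$\sum_lc_l\log u_l=0\quad\Longleftrightarrow\quad\sum_lc_l\operatorname{ord}_P(u_l)=0\ \text{ at every point }P.$$

The forward implication follows by taking residues of the differential. For the converse, the solutions of the right side are spanned by integer vectors. For such a vector, $\prod_lu_l^{c_l}$ has no zeros or poles and therefore equals $1$.

The space of linear relations is thus defined over $\mathbb Q$. By uniqueness, the entries of $D\psi(a)$ lie in the countable set $\mathbb Q(j)$. They are continuous in $a$, hence constant. By (15), $\psi(a)=\Lambda a$ for a nonsingular real matrix $\Lambda$.

*Step 3: comparison of exponentials.* The identities $\Psi_d=\Psi_d'\circ\Lambda$ now hold everywhere. Hence $\chi=\Lambda^\top\chi'$ and $\Phi(\chi)=\Phi'(\chi')$, that is,

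$$\sum_{i,k=0}^nL_{ik}e^{\rho_i+\rho_k+j(\theta_i-\theta_k)}=\sum_{i,k=0}^nL'_{ik}e^{\rho'_i+\rho'_k+j(\theta'_i-\theta'_k)}.$$

Exponentials of distinct linear forms are linearly independent. The nonzero real exponents are the forms $2\rho_i$ on the left and $2\rho_i'$ on the right. All of them occur, since $L_{ii}$ and $L_{ii}'$ for $i\ge1$ are ratios of nonzero principal minors. After a relabeling, $\rho'=\rho$.

The real part of an exponent now identifies the pair $\{i,k\}$. Therefore $L'=L$, and on every line

$$\theta_i'-\theta_k'=\varepsilon_{ik}(\theta_i-\theta_k),\qquad\varepsilon_{ik}=\pm1.$$

Summing around a cycle shows that the sign is constant on it. The sign is therefore constant on each block of the graph, meaning each bridge or maximal 2-connected subgraph. The injections at bus $0$ agree, so $\sum_kL_{0k}\bar V_k=\sum_kL_{0k}\bar V_k'$. This forces the sign $+1$ on every block that contains $0$.

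For any other block, let $c$ be its bus nearest to $0$. Remove $c$, and let $B$ be the component that contains the rest of the block. Reflecting $B$ about $c$ changes the sign of this block and of all blocks behind it. Working outward from $0$, these reflections produce any prescribed signs, so $\psi$ is a composition of them. Finally, (5) fixes $s$ when $\gamma s$ is real. ∎

**Proof of Theorem 2.** Let $s'=\psi(s)$ be any analytic choice of indistinguishable injections on a ball. By Appendix B, corresponding groups have equal sizes.

For a group $C$, the admissible shifts in the definition of homogeneity include a whole line $\zeta+\bar\gamma_C\mathbb R$. Choose one for which both matrices in (8) have nonzero principal minors. By Lemma 3, the component $\psi_C$ depends only on $s_C$, since its derivative in any other direction is annihilated by a basis of differentials.

Lemma 4 now gives $Z'_{CC}=Z_{CC}$ after a relabeling, and it shows that $\psi$ is real-linear. The relabeling fixes generator buses, because they give the only zero rows of these blocks. For distinct groups, (6) yields

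$$s_C^\top Z_{CD}\bar s_D=\psi_C(s_C)^\top Z'_{CD}\overline{\psi_D(s_D)}.$$

This polynomial identity holds for all $s$. Taking $\gamma_Cs_C$ and $\gamma_Ds_D$ real gives $Z'_{CD}=Z_{CD}$. Thus $(Y_{\mathrm{red}},H,Z)$ agree, which proves (a).

Now suppose that $C$ is a feeder, and let $i$ belong to a set $B$ from Lemma 4. Then $L_{i0}=0$, so the column $\ell=L_{Ci}$, extended by zeros outside $C$, has zero sum. The definitions of a group and a feeder give $H^\top\ell=0$ and $Z\ell=\bar\gamma_Ce_i$. Hence $i$ is hidden and $Ye_i=\gamma_C\ell$. The reflections in Lemma 4 are therefore reflections of $Y$ itself.

There are finitely many compositions of reflections, because each is determined by its signs on the lines. So the indistinguishable pairs $(s,s')$ that do not arise from reflections and a relabeling form a semialgebraic set. We have shown that this set contains no analytic graph over a ball. By (S2) and (S3), its projection has measure zero. The converse was shown after (5), and (b) follows. ∎

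**Proof of Corollary 1.** By (6), $f_1$ has a pole along $w_i=0$ for each hidden bus. The rows $h_i$ of these buses differ from one another and from all generator rows. The second model needs a hidden bus for each of them and has no room for more. Thus $H'=H$ after a relabeling. The coefficients of $f_1$ give $s'=s$, and those of $f_2$ then give $Z'=Z$. ∎

## Appendix D: Proofs of Propositions 1–3

**Proof of Proposition 1.** In (a), $Z$ is a complex multiple of a real matrix. If $G=1$, all $h_i$ equal $1$.

For (b), a lateral without injections carries no current. Its buses therefore share the row $h_c$ of their core bus, and $Z_{ik}=Z_{ck}$ for every bus $k$ outside the lateral. On the lateral together with $c$, the matrix $Z$ equals $Z_{cc}\mathbf 1\mathbf 1^\top$ plus the impedance matrix of the lateral grounded at $c$. Kron reduction leaves the retained entries of $H$ and $Z$ unchanged.

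It remains to show that distinct core buses have distinct rows for almost all impedances. No single bus separates two core buses from $\mathcal G$, so Menger's theorem gives disjoint paths from them to distinct generator buses. Extend these paths to a spanning forest of the core with one generator bus in each tree. With unit admittances on this forest and zero on the other core lines, the two rows are distinct unit vectors. Their difference is thus a nonzero rational function of the core admittances. ∎

**Proof of Proposition 2.** (a) By (1), the signals $\boldsymbol x_d$ and $\boldsymbol u$ determine $P_{\mathrm Gi}$ and $v_{\mathrm qi}$. By (2), $P_{\mathrm Gi}=\beta_iv_{\mathrm di}$, so they also determine $v_{\mathrm di}$. The two models therefore share $V_{\mathcal G}(t)$ and $S_{\mathrm G}(t)$.

Equation (2) also gives

$$V_i+jx_{\mathrm qi}\overline{S_{\mathrm Gi}/V_i}=x_{\mathrm qi}\beta_ie^{j\delta_i}.$$

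Together with the terminal response, this recovers $(\delta,E')$ locally from $V_{\mathcal G}$. So the analytic map $(\delta,E')\mapsto V_{\mathcal G}$, which exists by the index-one assumption, is a local diffeomorphism.

Poincaré's theorem [14] states that an analytic vector field is analytically linearizable at an equilibrium whose eigenvalues are nonresonant and lie in the open left half-plane. It applies here and gives complex coordinates with $\nu_k(t)=e^{\lambda_kt}\nu_k(0)$. For almost every nearby initial state, all $\nu_k(0)$ are nonzero.

Along such a trajectory, an analytic function $\sum_\alpha c_\alpha\nu^\alpha$ equals

$$\sum_\alpha c_\alpha\nu(0)^\alpha e^{\langle\alpha,\lambda\rangle t}$$

for large $t$. The exponents are distinct and their real parts tend to $-\infty$. The sum therefore vanishes identically only if all $c_\alpha$ vanish. Since the trajectory is analytic in $t$, no nonzero polynomial in $(\operatorname{Re}V_{\mathcal G},\operatorname{Im}V_{\mathcal G})$ vanishes on any piece of it.

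Let $g$ be a real component of the difference of the two terminal responses, on a small ball about a recorded value of $V_{\mathcal G}$. It is analytic and algebraic. If $g\not\equiv0$, it satisfies a polynomial equation $\sum_kb_kg^k=0$ with $b_0\not\equiv0$. Then $b_0$ vanishes on a piece of the trajectory, which is impossible. The responses thus agree.

(b) Use the scaled deviations $(\mu^2\delta_i,\mu\omega_i,T_{\mathrm Mi},\mu E_i')$. Choose decentralized gains such that

$$\dot T_{\mathrm Mi}=-\mu(a_i\mu^2\delta_i+b_i\mu\omega_i+c_iT_{\mathrm Mi})$$

and such that $-\mu d_iE_i'$ is added to $\dot E_i'$. As $\mu\to\infty$, the scaled Jacobian divided by $\mu$ converges to a block diagonal matrix with one companion block and one scalar block per machine. Its eigenvalues can be prescribed as negative numbers that are independent over $\mathbb Q$. Hence gains with a Hurwitz Jacobian exist, and they form an open set.

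For a nonzero integer vector $m$, consider the product of $\sum_km_k\lambda_{\pi(k)}$ over all permutations $\pi$. It is a polynomial in the gains, and the same limit shows that it is not identically zero. The union of these countably many zero sets has measure zero. ∎

**Proof of Proposition 3.** Let $\mathbb F$ be the field generated over $\mathbb Q$ by the real and imaginary parts of the entries of $Y$. For almost every sequence, the $2Nr$ real coordinates of $s^1,\dots,s^r$ are algebraically independent over $\mathbb F$.

Adjoining the real and imaginary parts of the entries of $Y'$ gives a field $\mathbb F'$ of transcendence degree at most $N(N+1)$ over $\mathbb F$. If the coordinates of each $s^k$ were dependent over $\mathbb F'$, the total transcendence degree over $\mathbb F$ would be at most

$$N(N+1)+r(2N-1)<2Nr,$$

a contradiction. So some $s^k$ has algebraically independent coordinates over $\mathbb F'$.

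By Lemma 1 and (S1), the injections that $Y'$ can imitate form a semialgebraic set over $\mathbb F'$. This set contains $s^k$, so it has interior by (S2). Hence $Y'$ is an equivalent of $Y$. ∎
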